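# SGD NOISE WRITES AN ANTI-HEBBIAN MEMORY INTO DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent (SGD) moves a deep linear network along its rescaling symmetries, and recent work describes the mean of this motion. We determine the fluctuations it leaves in the hidden Gram matrices, and find that they are a memory of the individual training inputs. We study online SGD with batch size one on noiseless labels from a bounded linear teacher in dimension $d$. The inputs are whitened Lipschitz images of Gaussians, the depth is fixed, the hidden layers start as scaled orthogonal matrices, and the output layer starts at zero. The learning rate $\eta$ lies between an inverse polynomial in $d$ and $c/(d\log d)$. With high probability, SGD stays close to gradient flow at all times and converges to the teacher exactly. We prove that each limiting Gram matrix equals its mean minus a weighted sum of the centered outer products of the inputs, up to a small remainder. This is the anti-Hebbian rule used in models of recognition memory. If the teacher has squared Frobenius norm of order $d$, hidden activation norms distinguish each of the first $O(1/\eta)$ inputs from a novel one with error $Ce^{-c\eta d^2}$. For Gaussian inputs and a teacher with equal nonzero singular values, the total capacity of the memory is $(1+o(1))d^2/2$, whatever the depth, initialization scale and learning rate, provided $\eta d\log d\to0$. No learning rule with the same readout does asymptotically better. Gradient flow on the same inputs stores nothing in these Gram matrices.

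## 1 INTRODUCTION

Does a network trained by SGD learn anything that it would not learn under gradient flow? For online training, the golden path hypothesis of Vyas et al. (2024) says that it does not: noise perturbs the trajectory without changing where it leads.

Anonymous (2026) tests this hypothesis in deep linear networks (DLNs). In their experiments it holds for the learned function and fails for the parameters, because gradient noise shifts scale toward the output layer. They derive the mean of this drift near saddles. They also observe that, without label noise, the drift freezes at full fit, so the final parameters are a record of training.

This leaves open what the record contains. The mean drift depends only on the data distribution. If the remainder were unstructured, SGD would amount to gradient flow followed by a predictable change of coordinates. We show that the remainder is a highly efficient record of which inputs the network has seen.

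All of our results concern the setup of Section 3: noiseless labels, whitened concentrated inputs, batch size one, fixed depth, orthogonal hidden layers and a zero output layer at initialization, and $d^{-O(1)}\le\eta\le c/(d\log d)$. They cover the whole of training and make no assumption on the trajectory. Our contributions are as follows.

- **SGD follows an anti-Hebbian law** (Theorem 3.1). The golden path holds uniformly in time. To leading order, the random part of each final hidden Gram matrix is a weighted sum of one outer product per input. For pairs of modes with equal singular values, we compute the weight explicitly and show that the outer product is subtracted.
- **A network of width $d$ recognizes order $d^2$ inputs seen once** (Corollary 4.1). This holds for every bounded teacher with squared Frobenius norm of order $d$, after infinitely many further training steps.
- **The capacity is optimal, including its constant** (Theorem 4.2). For Gaussian inputs and a teacher with equal nonzero singular values, the squared signal-to-noise ratios of all inputs sum to $(1+o(1))d^2/2$ when $\eta d\log d\to0$. This is the maximum for any memory read through activation norms.
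- **Gradient flow has no such memory** (Proposition 4.3). With a singular input covariance, an invertible teacher and orthogonal weights on the unused inputs, the difference between SGD and gradient flow can be read from the learned function itself.

## 2 RELATED WORK

**SGD versus gradient flow.** The golden path hypothesis has theoretical support for high-dimensional quadratics (Paquette et al., 2022) and for a Langevin model of DLNs (Corlouer et al., 2026). Our initialization is a rescaled form of that of Wu et al. (2019), who prove global convergence of gradient flow and gradient descent from it. Its gradient flow decouples into modes as in Saxe et al. (2014).

**Drift along symmetries.** The second-order change of the layer imbalances under a discrete step is known (Kunin et al., 2021; Anonymous, 2026; Das et al., 2026). Its mean gives the noise equilibria of Ziyin et al. (2024), and the one-sided drift found by Anonymous (2026) and Pashakhanloo & Zavatone-Veth (2026). Pashakhanloo & Koulakov (2023) study diffusion along hidden rotations. Ger & Barak (2026) ask whether variables invisible to the loss retain past tasks in low-rank recurrent networks. We resolve the drift into the contributions of single samples.

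**Familiarity memory.** Hebbian and anti-Hebbian networks of $d$ neurons can recognize order $d^2$ patterns (Bogacz et al., 2001; Bogacz & Brown, 2003). Meta-learning on a recognition task finds anti-Hebbian plasticity (Tyulmankov et al., 2022). In those works the rule is designed or optimized for recognition. Here it arises from backpropagation on an unrelated regression loss. Our upper bound on capacity is the orthogonality argument of Jaeger (2002) and Dambre et al. (2012). The new statement is that SGD attains it.

**Tracing samples.** Correlation tests trace individuals in released averages (Dwork et al., 2015), and reference models are standard in membership inference (Shokri et al., 2017). Hara et al. (2019) estimate the influence of a sample by linearizing SGD. We prove such a linearization uniformly in dimension and time. The proof writes a block of steps as a triangular system, a device also used to parallelize the delta rule (Yang et al., 2024).

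## 3 SGD FOLLOWS AN ANTI-HEBBIAN LAW

**Setup.** Fix $L\ge2$, $\alpha>0$ and $\Lambda\ge2$. We train $M=W_L\cdots W_1$, with $W_\ell\in\mathbb R^{d\times d}$, on a teacher $A$ with operator norm $\|A\|\le\Lambda$. The inputs $x_1,x_2,\dots$ are i.i.d., with mean zero and identity covariance. Each is a $\Lambda$-Lipschitz function of a standard Gaussian vector, which includes $\mathcal N(0,I_d)$. Step $n$ is a gradient step of size $\eta$ on $\frac12|Mx_n-Ax_n|^2$, and produces $W^{(n)}$. We start from
$$W_\ell^{(0)}=\alpha O_\ell\quad(\ell<L),\qquad W_L^{(0)}=0,\tag{1}$$
with $O_\ell$ orthogonal. After orthogonal changes of coordinates, $O_\ell=I$ and $A=\operatorname{diag}(s_1,\dots,s_d)$ with $s_i\ge0$.

Write $P_k=W_k\cdots W_1$ and $S_k=W_L\cdots W_{k+1}$, with $P_0=S_L=I$. For $1\le k<L$, let
$$\Theta_k=\lim_{n\to\infty}P_k^\top P_k .$$
Thus $x^\top\Theta_kx$ is the squared norm of the activations of layer $k$ in the fully trained network. So that expectations exist, we set $\Theta_k=0$ if the limit does not exist or has norm above $d$. The proof shows that this has exponentially small probability.

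**Gradient flow.** The population gradient flow $\bar W(u)$ is diagonal. A mode with singular value $s$ has weight $a(s,u)$ in the output layer and $b(s,u)$ in every other layer, where
$$\dot a=-rb^{L-1},\qquad \dot b=-rab^{L-2},\qquad r=ab^{L-1}-s,\qquad a(s,0)=0,\quad b(s,0)=\alpha .$$
Its forward gains are $p_\ell=b^\ell$ for $0\le\ell<L$. Its backpropagated errors are $q_L=r$ and $q_\ell=rab^{L-1-\ell}$ for $\ell<L$. Their mean squares over the modes are
$$X_\ell(u)=\frac1d\sum_ip_\ell(s_i,u)^2,\qquad Y_\ell(u)=\frac1d\sum_iq_\ell(s_i,u)^2 .$$
In particular, the population loss is $dY_L/2$.

**The memory kernel.** For $1\le k,\ell<L$, and with $a_\infty,b_\infty$ the limits of $a,b$, define
$$\Psi_\ell(s,\tau)=Y_{\ell+1}(\tau)\,p_\ell(s,\tau)^2+\int_\tau^\infty\Big(Y_{\ell+1}\,\partial_u(p_\ell^2)+\dot X_{\ell-1}\,q_\ell^2\Big)du,\tag{2}$$
$$\kappa_k(s,\tau)=b_\infty^{2k-2}\sum_{\ell<L}\Big(\min(k,\ell)-\frac{k\ell\,a_\infty^2}{\alpha^2+La_\infty^2}\Big)\Psi_\ell(s,\tau).\tag{3}$$
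Since $b$ is nondecreasing, every term of (2) is nonnegative. The bracket in (3) is at least $\min(k,\ell)-k\ell/L>0$. Keeping only $\ell=L-1$ gives
$$\kappa_k(s,\tau)\ge\frac kL\,\alpha^{2k+2L-4}\,Y_L(\tau).\tag{4}$$

Appendix A.3 constructs from the gradient flow a deterministic symmetric matrix $K_k(\tau)$ whose entries decay exponentially in $\tau$. Its $(i,j)$ entry equals $\kappa_k(s_i,\tau)$ when $s_i=s_j$, and tends to this value uniformly as $|s_i-s_j|\to0$. We write $\circ$ for the entrywise product.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon,L,\alpha,\Lambda$, such that the following hold for all $1\le k<L$ whenever $d\ge1/c$ and*
$$d^{-\Lambda}\le\eta\le\frac{c}{d\log d}.\tag{5}$$

*(a) With probability at least $1-e^{-cd}$, the weights converge, their limit has $M=A$, and $\sup_{n,\ell}\|W_\ell^{(n)}-\bar W_\ell(\eta n)\|\le\varepsilon$.*

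*(b) The Gram matrices satisfy*
$$\Theta_k=\mathbb E\Theta_k-\eta^2d\sum_{n\ge1}K_k(\eta n)\circ(x_nx_n^\top-I)+\mathcal R_k ,\tag{6}$$
*where $\mathbb E(\mathcal R_k)_{ij}^2\le\varepsilon^2\eta^3d^2$ for all $i,j$. For every fixed unit vector $v$ and $\lambda\ge0$,*
$$\mathbb P\big(|v^\top\mathcal R_kv|>\varepsilon\,\eta^{3/2}d\,(1+\lambda)\big)\le2e^{-\lambda^2}+e^{-cd}.$$

*(c) Let $t\le\Lambda/\eta$, and let $\Theta_k^{(-t)}$ result from training with $x_t$ skipped. For every unit vector $v$ that is a function of $x_t$, with probability at least $1-e^{-cd}$,*
$$\Big|v^\top\Big(\Theta_k-\Theta_k^{(-t)}+\eta^2d\,K_k(\eta t)\circ x_tx_t^\top\Big)v\Big|\le\varepsilon\,\eta^2d^2 .$$

The sum in (6) has effectively $1/\eta$ independent terms, so the natural scale of its entries is $\eta^{3/2}d$. The remainder is an arbitrarily small fraction of this scale. We prove the theorem in Appendix B.

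**Why the outer product is subtracted.** A sample changes the imbalances directly, and it also changes all later gradients. These effects have the same order, and the direct one has no fixed sign. Their sum does. Among modes with a common singular value, the sample moves the direction $x_t$ slightly ahead along the gradient-flow trajectory. That direction then completes its learning while the rest of the network is at an earlier stage. Equation (2) shows that this always transfers extra scale toward the output, so the hidden activations along $x_t$ end up smaller.

## 4 THE MEMORY RECOGNIZES ORDER $d^2$ INPUTS

**Recognition for general teachers.** Given $0<\omega\le1$, some interval of length $\omega$ contains at least $\omega d/(2\Lambda)$ of the $s_i$. Let $\Pi$ project onto those coordinates, and set
$$\operatorname{score}(x)=\frac{v^\top(\mathbb E\Theta_k-\Theta_k)v}{\eta^2d^2},\qquad v=\frac{\Pi x}{|\Pi x|}.$$
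The score measures how far the response of layer $k$ falls below its expected value.

**Corollary 4.1.** *Suppose $\|A\|_F^2\ge d/\Lambda$. There are $\omega,\theta,c,C>0$, depending only on $L,\alpha,\Lambda$, such that for $d\ge1/c$ and $\eta$ as in (5),*
$$\mathbb P\big(\operatorname{score}(x_t)\le\theta\big)\le Ce^{-c\eta d^2},\qquad\mathbb P\big(\operatorname{score}(x)>\theta\big)\le Ce^{-c\eta d^2},$$
*for every $t\le\Lambda/\eta$ and for a novel input $x$ drawn independently from the same law. The same holds if $\mathbb E\Theta_k$ is replaced by the Gram matrix of an independent run.*

For large $\Lambda$, the first $n=\Lambda/\eta$ inputs include all those seen before the gradient-flow loss falls by any prescribed constant factor. Each is recognized with 99% accuracy for $n$ up to a constant multiple of $d^2$, the order of the number of weights. By a union bound, all are recognized simultaneously for $n$ up to order $d^2/\log d$.

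**Exact capacity.** Now take $x_n\sim\mathcal N(0,I_d)$. Consider any learning rule that turns the inputs into a random symmetric matrix $\Theta$. Let $\Theta^\circ=\Theta-(\operatorname{tr}\Theta/d)I$, and assume $0<\mathbb E\|\Theta^\circ\|_F^2<\infty$. The readout $x^\top\Theta^\circ x$ compares the response to $x$ with the average response to inputs of the same norm. It needs no reference network. With $x$ novel, define
$$\mathrm{SNR}_t=\frac{-\mathbb E[x_t^\top\Theta^\circ x_t]}{\sqrt{\operatorname{Var}(x^\top\Theta^\circ x)}},\qquad\operatorname{Cap}(\Theta)=\sum_{t\ge1}\mathrm{SNR}_t^2 .$$

**Theorem 4.2.** *Every such learning rule has $\operatorname{Cap}(\Theta)\le(d+2)(d-1)/2$.*

*Let all singular values of $A$ equal a fixed $s>0$, and let $d\to\infty$ with $\eta\ge d^{-\Lambda}$ and $\eta d\log d\to0$. Then every hidden layer of the network trained by SGD has*
$$\operatorname{Cap}(\Theta_k)=(1+o(1))\,\frac{d^2}{2}.$$
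*Suppose moreover that $\eta d^2\to\nu\in(0,\infty)$ and $\eta t\to\tau<\infty$, and divide the readout by its standard deviation on novel inputs. It then converges in law to $\mathcal N(0,1)$ on a novel input, and on $x_t$ to*
$$\mathcal N\left(-\frac{\sqrt\nu\;\kappa_k(s,\tau)}{\big(2\int_0^\infty\kappa_k(s,u)^2\,du\big)^{1/2}},\ 1\right).$$

Depth, initialization scale and learning rate thus determine how the capacity is shared among the inputs. They do not affect its total to leading order.

**Gradient flow.** The memory is absent in continuous time, even on a finite training set.

**Proposition 4.3.** *Take any finite set of inputs that spans $\mathbb R^d$, labeled by $A$. Gradient flow on its empirical loss, started from (1), converges to weights with $M=A$ and $P_k^\top P_k=\operatorname{diag}(b(s_i,\infty)^{2k})$, whatever the inputs. If the $O_\ell$ are independent and uniformly distributed, the law of the limiting weights does not depend on the inputs.*

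**Singular input covariances.** Append $d$ input coordinates that vanish throughout training, and give them first-layer weights $\alpha O_0$ with $O_0$ orthogonal. These weights receive no gradient, so the limiting function on the new coordinates is $M_0=\alpha AW_1^{-1}O_0$. If $A$ is invertible, then
$$\Theta_1=\alpha^2A^\top(M_0M_0^\top)^{-1}A .$$
The tests of Corollary 4.1 and Theorem 4.2 for $k=1$ can then be computed from the learned function alone. Under gradient flow, $M_0M_0^\top$ does not depend on the inputs. By Theorem 3.1(a), the function learned by SGD is close in operator norm to that of the population gradient flow, in line with the experiments of Anonymous (2026). The small difference between them identifies the training inputs.

Appendix C proves the results of this section.

## 5 DISCUSSION

**What the golden path omits.** As $\eta$ decreases within (5), SGD approaches gradient flow. In the setting of Theorem 4.2, its capacity nevertheless stays at $d^2/2$, while gradient flow stores nothing. A smaller learning rate makes the traces fainter, and makes their mutual interference fainter too. Closeness of trajectories therefore does not imply that two algorithms retain the same information.

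**Memory without benefit.** The limiting function on the data space is exactly the teacher, so remembering inputs does nothing for the loss. Nor does continued training erase them, since $\Theta_k$ is a limit over infinitely many fresh samples.

**Limitations.** We treat linear networks from the initialization (1), with whitened inputs, batch size one, and neither label noise nor weight decay. The constants depend on $\alpha$, so we do not cover plateaus long enough to make the mean drift of order one. A trace has size of order $\eta^2d^2$, and reading it requires corresponding precision. The sign of $K_k$ is proved only for nearly equal singular values. The exact capacity is proved only for Gaussian inputs and equal singular values. Proposition 4.3 does not cover full-batch descent with a finite step.

**Future work.** Attention heads and low-rank adapters contain products of two matrices, whose imbalances also change only at second order under SGD. It is open whether they obey an analogue of (6). It is also open how the memory fades under label noise.

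## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently verified.

## A DERIVATIONS FOR SECTION 3

### A.1 NOTATION AND BASIC BOUNDS

Unmarked matrix norms are operator norms, and $\|\cdot\|_*$ is the nuclear norm. The norm of a tuple of matrices is the largest norm of its members. Constants $c,C>0$ depend only on $L,\alpha,\Lambda$ and may change from line to line. For two sets of weights or two runs, one of them primed, $\Delta Z=Z-Z'$. Bars denote values on the population gradient flow.

Put $\gamma=\eta d$, $R=M-A$ and $Q_\ell=S_\ell^\top R$. The population gradient in $W_\ell$ is $Q_\ell P_{\ell-1}^\top$. Under gradient flow, $\dot R=-\mathcal T_WR$, where
$$\mathcal T_WZ=\sum_\ell S_\ell S_\ell^\top ZP_{\ell-1}^\top P_{\ell-1}.$$
This operator is self-adjoint for the Frobenius inner product, and $\mathcal T_W\succeq\sigma_{\min}(P_{L-1})^2$.

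The scalar flow satisfies $b^2-a^2=\alpha^2$ and $\dot r=-r\,(b^{2L-2}+(L-1)a^2b^{2L-4})$. Hence $r\le0$, both $a$ and $b$ are nondecreasing and bounded, and
$$se^{-Cu}\le|r|\le se^{-\alpha^{2L-2}u}.\tag{A.1}$$
So $a,b$ are continuous on the compact set $[0,\Lambda]\times[0,\infty]$. We abbreviate $b_i=b(s_i,\infty)\in[\alpha,C]$.

**Lemma A.1.** *Let $f$ be smooth on $[\alpha,C]^2$. In the operator and nuclear norms, the map $Z\mapsto(f(b_i,b_j))_{ij}\circ Z$ has norm at most $C\sup(|f|+|\partial_1f|+|\partial_2f|+|\partial_1\partial_2f|)$.*

*Proof.* Apply the fundamental theorem of calculus in each variable from the corner $(\alpha,\alpha)$. This writes $f(y,z)$ as a signed mixture of the functions $1$, $\mathbf 1_{y>y_0}$, $\mathbf 1_{z>z_0}$ and $\mathbf 1_{y>y_0}\mathbf 1_{z>z_0}$, with total mass at most the stated bound. Each of these multiplies $Z$ by orthogonal projections. ∎

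### A.2 FROM IMBALANCES TO GRAM MATRICES

For $\ell<L$, define
$$E_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top+\alpha^2\mathbf 1_{\ell=L-1}I .$$
These matrices vanish at initialization. With $h_\ell=P_\ell x$ and $e_\ell=Q_\ell x$, the sample gradient is $e_\ell h_{\ell-1}^\top$. When $E_\ell$ is expanded after one step, the terms linear in $\eta$ cancel, leaving
$$E_\ell^+-E_\ell=\eta^2\big(|e_{\ell+1}|^2h_\ell h_\ell^\top-|h_{\ell-1}|^2e_\ell e_\ell^\top\big).\tag{A.2}$$
This is equation (1) of Anonymous (2026). The same cancellation shows that gradient flow on any data conserves $E_\ell$.

For $1\le k\le L$, let
$$\mathcal A_k=\sum_{\ell<k}\ \sum_{i+j=k-\ell-1}P_\ell^\top(W_{\ell+1}^\top W_{\ell+1})^i\,E_\ell\,(W_\ell W_\ell^\top)^jP_\ell .$$
The matrices $V_\ell=P_\ell^\top(W_\ell W_\ell^\top)^{k-\ell}P_\ell$ satisfy $V_{\ell+1}=P_\ell^\top(W_{\ell+1}^\top W_{\ell+1})^{k-\ell}P_\ell$. We telescope from $V_1$ to $V_k$. For any weights with $M=A$, writing $\Theta_k=P_k^\top P_k$, this gives
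$$\Theta_k=\Theta_1^k+\mathcal A_k\quad(k<L),\qquad A^\top A+\alpha^2\Theta_{L-1}=\Theta_1^L+\mathcal A_L .\tag{A.3}$$
With $\chi(z)=z^L-\alpha^2z^{L-1}$, it follows that
$$\chi(\Theta_1)=A^\top A-\mathcal A_L+\alpha^2\mathcal A_{L-1}.\tag{A.4}$$
Note that $\chi'\ge\alpha^{2L-2}$ on $[\alpha^2,\infty)$.

Call a matrix $(f(s_i,s_j))_{ij}$ a *symbol* if $f$ has a bound and a modulus of continuity depending only on $L,\alpha,\Lambda$. Let $E^*_\ell=\int_0^\infty(Y_{\ell+1}\bar P_\ell^2-X_{\ell-1}\bar Q_\ell^2)\,du$, a diagonal matrix.

**Lemma A.2.** *Let $W,W'$ both have $M=A$, lie within $\epsilon\le c$ of $\bar W(\infty)$, and satisfy $\|E-\gamma E^*\|\le\epsilon\gamma$. Then*
$$\Big\|\Delta\Theta_k-\sum_{\ell<L}t_{k\ell}\circ\Delta E_\ell-\gamma\,\mathcal L_k[\Delta W]\Big\|_F\le C\epsilon\big(\|\Delta E\|_F+\gamma\|\Delta W\|_F\big).$$
*Here $\mathcal L_k[\Delta W]$ is a sum of entrywise products of fixed symbols with the $\Delta W_\ell$ and $\Delta W_\ell^\top$. The entries of $t_{k\ell}$ are a fixed smooth function of $(b_i,b_j)$. For $s_i=s_j$, they equal minus the coefficient of $\Psi_\ell$ in (3).*

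*Proof.* Each term of $\mathcal A_k$ has the form $UE_\ell V$, with $U,V$ products of hidden weights and their transposes. Up to the stated error, its difference is
$$\bar U\,\Delta E_\ell\,\bar V+\gamma\big(DU[\Delta W]\,E_\ell^*\bar V+\bar UE_\ell^*\,DV[\Delta W]\big),$$
where all coefficients are evaluated at $\bar W(\infty)$ and are diagonal.

For a polynomial $g$, telescoping shows that $\Delta g(\Theta_1)$ is the entrywise product of $\Delta\Theta_1$ with the divided differences $g[b_i^2,b_j^2]$, up to $C\epsilon\|\Delta\Theta_1\|_F$. For $g=\chi$, these are at least $\alpha^{2L-2}$. We can therefore solve the difference of (A.4) for $\Delta\Theta_1$ and substitute in (A.3). This gives the claimed form.

For $s_i=s_j$, write $a,b$ for the limiting weights. The coefficient of $\Delta E_\ell$ in $\Delta\mathcal A_k$ is $(k-\ell)_+b^{2k-2}$, and $\chi'(b^2)=b^{2L-4}(\alpha^2+La^2)$. Hence
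$$t_{1\ell}=-\frac{(L-\ell)b^2-(L-1-\ell)\alpha^2}{\alpha^2+La^2}=-1+\frac{\ell a^2}{\alpha^2+La^2},\qquad t_{k\ell}=b^{2k-2}\big(kt_{1\ell}+(k-\ell)_+\big).$$
This is the stated value. ∎

### A.3 LINEAR RESPONSE OF GRADIENT FLOW AND THE KERNEL

Let $\mathcal H(u)$ be the Hessian of the population loss at $\bar W(u)$. For a symmetric matrix $G$ and $u\ge\tau$, solve
$$\dot J=-\mathcal H(u)J,\qquad J_\ell(\tau)=-\bar Q_\ell(\tau)\,G\,\bar P_{\ell-1}(\tau).\tag{A.5}$$
The Hessian multiplies the $J_\ell$ and $J_\ell^\top$ on both sides by diagonal matrices. It therefore couples only the entries $(i,j)$ and $(j,i)$, and
$$J_\ell(u)=\varphi_\ell(\tau,u)\circ G,$$
where $\varphi_\ell(\tau,u)_{ij}$ depends only on $s_i,s_j,\tau,u$.

The variation $Z=DM[J]$ of the residual satisfies $\dot Z=-\mathcal T_{\bar W}Z+O(e^{-cu}\|J\|_F)$. Also $\|\dot J\|_F\le C(\|Z\|_F+e^{-cu}\|J\|_F)$. Variation of constants for $Z$, followed by Gronwall's inequality for $J$, gives for any initial value
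$$\|J(u)\|_F\le C\|J(\tau)\|_F,\qquad\|\dot J(u)\|_F\le Ce^{-c(u-\tau)}\|J(\tau)\|_F .$$
Apply this to each pair of entries of $\varphi$ and of $\partial_\tau\varphi$. Both solve the equation with initial values $O(e^{-c\tau})$. Entrywise,
$$|\varphi|+|\partial_\tau\varphi|\le Ce^{-c\tau},\qquad|\partial_u\varphi|\le Ce^{-cu}.\tag{A.6}$$
With continuous dependence on bounded time intervals, this shows that $\varphi_\ell(\tau,u)$ is a symbol, uniformly in $\tau\le u\le\infty$.

Define $\psi_\ell(\tau)$ and $K_k(\tau)$ by
$$\psi_\ell(\tau)\circ G=\big(Y_{\ell+1}\bar P_\ell G\bar P_\ell-X_{\ell-1}\bar Q_\ell G\bar Q_\ell\big)(\tau)+\int_\tau^\infty\Big(Y_{\ell+1}D(P_\ell P_\ell^\top)[J]-X_{\ell-1}D(Q_\ell Q_\ell^\top)[J]\Big)du,\tag{A.7}$$
$$-K_k(\tau)\circ G=\sum_{\ell<L}t_{k\ell}\circ\psi_\ell(\tau)\circ G+\mathcal L_k[J(\infty)].\tag{A.8}$$
Only the quadratic forms of (A.8) are used below, so we replace $K_k$ by its symmetric part. The integrand of (A.7) has coefficients $O(e^{-cu})$. Thus $\psi_\ell(\tau)$ and $K_k(\tau)$ are symbols, uniformly in $\tau$. Their entries and $\tau$-derivatives are $O(e^{-c\tau})$.

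Now let $s_i=s_j=s$. Then (A.5) reduces to the linearization of the scalar gradient flow, and the initial value $-q_\ell p_{\ell-1}$ is the velocity of that flow. The velocity of an autonomous flow solves its linearization. So $\varphi(\tau,u)_{ij}$ is the velocity at time $u$, and it vanishes at $u=\infty$. Therefore
$$\psi_\ell(\tau)_{ij}=\big(Y_{\ell+1}p_\ell^2-X_{\ell-1}q_\ell^2\big)(\tau)+\int_\tau^\infty\big(Y_{\ell+1}\partial_u(p_\ell^2)-X_{\ell-1}\partial_u(q_\ell^2)\big)du .$$
Integrating the last term by parts gives $\Psi_\ell(s,\tau)$. Lemma A.2 then gives $K_k(\tau)_{ij}=\kappa_k(s,\tau)$.

## B PROOF OF THEOREM 3.1

The proof is deterministic on a set of regular input streams. On that set we show that the remainder in (6) has a small Lipschitz constant, and we then apply Gaussian concentration.

### B.1 REGULAR STREAMS

Fix a small $\delta>0$ and put
$$m=\lceil d/\delta^2\rceil,\qquad\mu=\eta m,\qquad N=\lceil d^2/\eta\rceil .$$
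By choosing the constant of the theorem small in terms of $\delta$, we may assume that $\mu\log m\le\delta$ and that $d$ is large. In this appendix, $o(1)$ denotes a quantity bounded by a function of $\delta$ that tends to zero with $\delta$ and otherwise depends only on $L,\alpha,\Lambda$. Constants written $c_\delta$ may depend on $\delta$.

A stream $(x_n)$ is *regular* if the following hold for all layers.

- **(R1)** For $n\le2N$, we have $|x_n|^2\le2d$, and the empirical second moment of $x_n,\dots,x_{n+m-1}$ is within $C\delta$ of $I$.
- **(R2)** For $n\le2N$, the numbers $|\bar P_\ell(\eta n)x_n|^2/d$ and $|\bar Q_\ell(\eta n)x_n|^2/d$ are within $\delta$ of $X_\ell(\eta n)$ and $Y_\ell(\eta n)$.
- **(R3)** SGD converges to weights with $M=A$. Both $\sup_{n\ge N}\|W^{(n)}-W^{(N)}\|_F$ and $\sum_{n>N}\|K_k(\eta n)\circ(x_nx_n^\top-I)\|_F$ are at most $e^{-d}$.

Given a unit vector $v$, let $Z_\ell=t_{k\ell}\circ vv^\top$. Lemma A.1 gives $\|Z_\ell\|_*\le C$. A stream is *$v$-typical* if
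$$|Z_\ell\bar P_\ell(\eta n)x_n|+|Z_\ell\bar Q_\ell(\eta n)x_n|\le\delta\sqrt d\qquad(n\le2N,\ \ell<L).$$

We use two standard facts (Vershynin, 2018, Theorems 5.2.2 and 4.6.1).

1. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\lambda$ with probability at most $2e^{-c\lambda^2}$.
2. The empirical second moment of $m\ge d$ independent, centered, isotropic sub-Gaussian vectors in $\mathbb R^d$ is within $C\sqrt{d/m}$ of $I$ with probability at least $1-2e^{-d}$.

By the first fact, the inputs are sub-Gaussian, and $|Dx_n|-\|D\|_F$ has sub-Gaussian norm at most $C\|D\|$ for every fixed matrix $D$. Since $N$ is polynomial in $d$, a union bound shows that (R1), (R2) and $v$-typicality hold with probability at least $1-e^{-c_\delta d}$. Condition (R3) is treated in B.3.

### B.2 ONE BLOCK

A *block* consists of $m$ consecutive steps, taking weights $W$ to $W^+$. Let $H_\ell$ and $B_\ell$ be the $d\times m$ matrices whose columns are the vectors $h_\ell/\sqrt m$ and $e_\ell/\sqrt m$ computed at these steps. Write $\hat\Sigma=H_0H_0^\top$, and let $\Gamma(H)$ be the diagonal part of $(m/d)H^\top H$. Summing the updates and (A.2) gives exactly
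$$W_\ell^+=W_\ell-\mu B_\ell H_{\ell-1}^\top,\qquad E_\ell^+=E_\ell+\gamma\mu\big[H_\ell\Gamma(B_{\ell+1})H_\ell^\top-B_\ell\Gamma(H_{\ell-1})B_\ell^\top\big].\tag{B.1}$$
Below, $P_\ell,Q_\ell,R$ refer to the start of the block.

**Lemma B.1.** *Consider two blocks whose inputs satisfy the bounds in (R1), with starting weights of norm at most $C$ and $\|R\|,\|R'\|\le\rho\le C$. Put*
$$w=\|\Delta W\|_F,\qquad z=\|\Delta R\|_F,\qquad\xi=\|\Delta H_0\|_F,\qquad\mathfrak d=z+\rho(w+\xi).$$

*(i) The errors $H_\ell-P_\ell H_0$ and $B_\ell-Q_\ell H_0$ have norm at most $C\delta\rho$. Their differences between the two blocks have Frobenius norm at most $C\delta\mathfrak d$.*

*(ii) We have $W_\ell^+=W_\ell-\mu(Q_\ell P_{\ell-1}^\top+\Xi_\ell)$ and $R^+=R-\mu(\mathcal T_WR+\Xi_0)$. Here $\|\Xi_\ell\|,\|\Xi_0\|\le C\delta\rho$, and*
$$\|\Delta\Xi_\ell-Q_\ell\,\Delta\hat\Sigma\,P_{\ell-1}^\top\|_F\le C\delta\mathfrak d,\qquad\|\Delta\Xi_0\|_F\le C(\delta\mathfrak d+\rho\xi).$$
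*Within the block, the weights move by at most $C\mu\rho$.*

*(iii) We have $\|E^+-E\|\le C\gamma\mu\rho^2$ and $\|\Delta(E^+-E)\|_F\le C\gamma\mu\mathfrak d$.*

*Proof.* (i) Let $\mathcal U$ keep the strictly upper triangular part of an $m\times m$ matrix. It is a contraction in Frobenius norm, and $\|\mathcal U(Z)\|\le C\|Z\|\log m$ (Kwapień & Pełczyński, 1970). Inserting the earlier updates of the block into each forward and backward pass gives
$$H_\ell=W_\ell H_{\ell-1}-\mu B_\ell\,\mathcal U(H_{\ell-1}^\top H_{\ell-1}),\qquad B_{\ell-1}=W_\ell^\top B_\ell-\mu H_{\ell-1}\,\mathcal U(B_\ell^\top B_\ell),$$
and $B_L=H_L-AH_0$. Call the terms containing $\mathcal U$ corrections. Each error in (i) is a sum of boundedly many corrections, multiplied by products of weights.

We may assume $\rho>0$. If all errors have norm at most $\rho$, then $\|H_\ell\|\le C$ and $\|B_\ell\|\le C\rho$. Every correction contains a factor $B_\ell$, so the errors are then at most $C\rho\mu\log m\le C\delta\rho<\rho/2$. The errors are continuous in the step size and vanish at step size zero. Raising the step size from $0$ to $\eta$ proves the first claim.

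Let $e$ be the largest Frobenius norm of a difference of errors. Then $\|\Delta H_\ell\|_F\le C(w+\xi)+e$ and $\|\Delta B_\ell\|_F\le C\mathfrak d+e$. Telescope the difference of a correction. Use the Frobenius bound on $\mathcal U$ when $\Delta$ falls inside it, and the operator bound otherwise. The result is at most $C\delta(\|\Delta B\|_F+\rho\|\Delta H\|_F)$. Differences of the multiplying weights contribute $C\delta\rho w$. Hence $e\le C\delta(\mathfrak d+e)$, which proves the second claim.

(ii) By (i), $B_\ell H_{\ell-1}^\top-Q_\ell\hat\Sigma P_{\ell-1}^\top$ has norm at most $C\delta\rho$, and its difference has Frobenius norm at most $C\delta\mathfrak d$. The claims on $\Xi_\ell$ follow from $\|\hat\Sigma-I\|\le C\delta$.

Now expand $W_L^+\cdots W_1^+$. The linear terms give $\mathcal T_WR+\sum_\ell S_\ell\Xi_\ell P_{\ell-1}$. Every other term contains $\mu^2$ and at least two factors $B_\ell H_{\ell-1}^\top$. Each such factor has norm at most $C\rho$ and difference at most $C\mathfrak d$. Since $\mu\le\delta$ and $\|\Delta\hat\Sigma\|_F\le C\xi$, the claims on $\Xi_0$ follow. Partial updates use subsets of the columns of $B_\ell$ and $H_{\ell-1}$, which gives the last claim.

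(iii) By that claim and $|x_n|^2\le2d$, the columns of $H_\ell$ and $B_\ell$ have norm at most $C\sqrt{d/m}$ and $C\rho\sqrt{d/m}$. So $\|\Gamma(H)\|\le C$ and $\|\Gamma(B)\|\le C\rho^2$, and
$$\|\Delta\Gamma(H)\|_F\le C\sqrt{m/d}\,\|\Delta H\|_F,\qquad\|\Delta\Gamma(B)\|_F\le C\rho\sqrt{m/d}\,\|\Delta B\|_F.\tag{B.2}$$
For diagonal $\Gamma$, the norm $\|H\Gamma H^\top\|_F$ is at most $\|H\|\,\|\Gamma\|_F$ times the largest column norm of $H$. This cancels the factor $\sqrt{m/d}$. Both bounds now follow from (B.1), using $\|\Delta H\|_F\le C(w+\xi)$ and $\|\Delta B\|_F\le C\mathfrak d$. ∎

### B.3 SGD FOLLOWS GRADIENT FLOW

**Lemma B.2.** *Under (R1), $\|W^{(n)}-\bar W(\eta n)\|=o(1)$ and $\|R^{(n)}\|\le Ce^{-c\eta n}$ for all $n\le2N-m$.*

*Proof.* By Lemma B.1(ii), each block is an Euler step of length $\mu$ for the gradient flow, with error $C\delta\mu$. The gradient is Lipschitz in operator norm on bounded sets, with a constant independent of $d$. For each fixed $T$ and small $\delta$, Gronwall's inequality bounds the distance to the flow by $C\delta e^{CT}$ up to time $T$.

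For later times, let $\mathcal T=\mathcal T_{\bar W(\infty)}$. It multiplies entry $(i,j)$ by a polynomial in $(b_i,b_j)$ that is at least $\alpha^{2L-2}$ on $[\alpha,C]^2$. By Lemma A.1,
$$\|(I-\mu\mathcal T)^jZ\|\le C(1+j\mu)^2e^{-\alpha^{2L-2}j\mu}\|Z\| .$$
With $c_0=\alpha^{2L-2}/4$, define $|||Z|||=\sup_{j\ge0}e^{2c_0j\mu}\|(I-\mu\mathcal T)^jZ\|$. This norm is equivalent to the operator norm up to a factor $C$, and $I-\mu\mathcal T$ contracts it by $e^{-2c_0\mu}$.

Within distance $\epsilon_0$ of $\bar W(\infty)$, Lemma B.1(ii) with $\rho=\|R\|$ gives
$$R^+=(I-\mu\mathcal T)R+O\big(\mu(\epsilon_0+\delta)\|R\|\big).$$
For a small constant $\epsilon_0$, each block therefore contracts $|||R|||$ by $e^{-c_0\mu}$. While the weights stay in this ball, their total movement is at most $C$ times the residual at entry.

Fix $T_0$ large, and then take $\delta$ small. At time $T_0$, the residual and the distance to $\bar W(\infty)$ are so small that the weights never leave the ball. This proves the residual bound. It also gives distance at most $C\delta e^{CT}+Ce^{-cT}$ to the flow at all times, for every fixed $T\ge T_0$ and small $\delta$. Letting $\delta\to0$ and then $T\to\infty$ finishes the proof. ∎

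**Condition (R3).** Condition on any $W^{(N)}$ that satisfies the conclusions of Lemma B.2, so that $\|R^{(N)}\|_F\le Ce^{-cd^2}$. Stop SGD when it first leaves the Frobenius ball of radius $e^{-d}$ around $W^{(N)}$. Before that time, $\mathcal T_W\succeq c$ and $\|R\|_F\le Ce^{-d}$.

Consider a single step. Since $\mathbb E|Rx|^2|x|^2\le Cd\|R\|_F^2$, the part of the new residual of degree at most one in $\eta$ has mean squared Frobenius norm at most $(1-2c\eta+C\eta^2d)\|R\|_F^2$. The remaining part has mean Frobenius norm at most $C\eta^2d^2\|R\|_F^2$. So each step contracts the expectation of $\|R\|_F$ by a factor $1-c\eta$.

A step has expected length at most $C\eta d\|R\|_F$. The expected total path length, including the exit step, is therefore at most $Cde^{-cd^2}$. By Markov's inequality, the length is below $e^{-d}$ except with probability $e^{-d}$. In that case the weights converge. The residuals before exit are almost surely summable, so the limit has $M=A$.

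The sum in (R3) has expectation at most $Cd\eta^{-1}e^{-cd^2}$, and Markov's inequality applies again. Thus a stream is regular with probability at least $1-e^{-c_\delta d}$. With Lemma B.2, this proves part (a). On regular streams $\|\Theta_k\|\le C$, so the truncation in its definition is inactive.

**The final imbalances.** On a regular stream, consider a block starting at time $u$. Lemmas B.1 and B.2 and (R2) give, in operator norm,
$$H_\ell=\bar P_\ell H_0+o(1),\quad B_\ell=\bar Q_\ell H_0+o(1),\quad\Gamma(H_\ell)=X_\ell I+o(1),\quad\Gamma(B_\ell)=Y_\ell I+o(1),\tag{B.3}$$
with the flow evaluated at $u$. Sum (B.1) up to a large fixed time, and bound the rest by Lemma B.1(iii) and (R3). The limiting weights then satisfy $\|E-\gamma E^*\|=o(1)\gamma$. So Lemma A.2 applies, with $\epsilon=o(1)$, to the limits of any two regular streams.

### B.4 COMPARISON OF TWO RUNS

Let $x,x'$ be regular streams. We compare their runs block by block, until both have passed step $N$, in two cases. Block $j$ starts at time $u_j$.

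- **Case 1.** The streams are arbitrary, and the blocks start at initialization. Set $u_j=j\mu$, $G_j=\mu\Delta\hat\Sigma_j$ and $\Omega=\big(\eta\sum_{n\le2N}|\Delta x_n|^2\big)^{1/2}$.
- **Case 2.** The stream $x'$ is $x$ with $x_t$ deleted, where $t\le\Lambda/\eta$. In both runs the first block starts with $x_{t+1}$, so their blocks have identical inputs. Set $u_j=\eta t+j\mu$, $G_0=\eta x_tx_t^\top$, $G_j=0$ for $j>0$, and $\Omega=\gamma$.

Let $w_j,z_j,\xi_j,\mathfrak d_j$ be the quantities of Lemma B.1 for block $j$, with $\rho_j=Ce^{-cu_j}$ from Lemma B.2. In both cases $w_0\le C\Omega$ and $\mu\sum_j\xi_j^2\le\Omega^2$. Initially, $\|\Delta E\|_F\le C\gamma\Omega$.

**Stability.** Lemma B.2 gives $\mathcal T_W\succeq c$ throughout. Lemma B.1(ii) therefore implies
$$z_{j+1}\le(1-c\mu)z_j+C\mu\rho_j(w_j+\xi_j),\qquad w_{j+1}\le w_j+C\mu\mathfrak d_j .$$
For a small constant $c_1$, put $V_j=w_0+\mu\sum_{i<j}e^{-c_1u_i}(w_i+\xi_i)$. The first inequality gives $z_j\le Ce^{-c_1u_j}V_j$. The second then gives $w_j\le CV_j$. Gronwall's inequality and Cauchy–Schwarz yield $V_j\le C\Omega$. Consequently,
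$$w_j\le C\Omega,\qquad\mu\sum_{u_j\ge T}\mathfrak d_j\le Ce^{-cT}\Omega\quad(T\ge0).\tag{B.4}$$
By Lemma B.1(iii), (R3) and Lemma A.2, the limiting weights satisfy
$$\gamma\|\Delta W\|_F+\|\Delta E\|_F+\|\Delta\Theta_k\|_F\le C\gamma\Omega+Ce^{-d}.\tag{B.5}$$

**Lemma B.3.** *If $x'$ is also $v$-typical, then in both cases*
$$\Big|v^\top\Big(\Delta\Theta_k+\gamma\sum_jK_k(u_j)\circ G_j\Big)v\Big|\le o(1)\gamma\Omega+Ce^{-d}.$$

*Proof.* Fix $T>\Lambda+1$, and let $o_T(1)$ tend to zero with $\delta$ for fixed $T$. Matrix errors in this proof are in Frobenius norm. Note that $\mu\sum_{u_j\le T}\xi_j\le C\sqrt T\,\Omega$.

*Weights.* Write $\Delta W^{[j]}$ for the difference at the start of block $j$. By Lemmas B.1(ii) and B.2 and by (B.4),
$$\Delta W^{[j+1]}=\big(I-\mu\mathcal H(u_j)\big)\Delta W^{[j]}+\varphi(u_j,u_j)\circ\mu\Delta\hat\Sigma_j+o(1)\mu(\Omega+\xi_j).$$
In Case 1, $\Delta W^{[0]}=0$. In Case 2, it is the update on $x_t$, which equals $\varphi(u_0,u_0)\circ G_0+o(1)\Omega$. The propagator of (A.5) over one block is $I-\mu\mathcal H(u_j)+O(\mu^2)$. Gronwall's inequality gives, for $j\ge1$ and $u_j\le T+1$,
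$$\Delta W^{[j]}=\sum_{i<j}\varphi(u_i,u_j)\circ G_i+o_T(1)\Omega .\tag{B.6}$$

*Imbalances.* We use the identity
$$\Delta(H\Gamma H^\top)=\Delta H\,\Gamma H^\top+H'\Gamma\,\Delta H^\top+H'\,\Delta\Gamma\,H'^\top .$$
By Lemma B.1(i), (B.3) and (R1), block $j$ changes $\Delta E_\ell$ by $\gamma\mu$ times
$$Y_{\ell+1}\Big(\bar P_\ell\Delta\hat\Sigma_j\bar P_\ell+D(P_\ell P_\ell^\top)[\Delta W^{[j]}]\Big)-X_{\ell-1}\Big(\bar Q_\ell\Delta\hat\Sigma_j\bar Q_\ell+D(Q_\ell Q_\ell^\top)[\Delta W^{[j]}]\Big)+\mathcal N_{\ell j}+o(1)(\Omega+\xi_j).$$
Here the flow is evaluated at $u_j$, and
$$\mathcal N_{\ell j}=H_\ell'\,\Delta\Gamma(B_{\ell+1})\,H_\ell'^\top-B_\ell'\,\Delta\Gamma(H_{\ell-1})\,B_\ell'^\top .$$
In Case 2 there is also an initial difference. By (A.2) and (R2), it is $\gamma$ times the first term of (A.7) with $G=G_0$, up to $o(1)\gamma\Omega$.

Insert (B.6) and sum over $u_j\le T$. The coefficient of each $G_i$ is a Riemann sum for (A.7) with the integral cut off at $T$. By (B.4) and Lemma B.1, later blocks change $\Delta W$ and $\Delta E/\gamma$ by at most $Ce^{-cT}\Omega$. By the decay bounds of A.3, removing the cutoffs from the sums over the $G_i$ costs the same order. The limiting weights therefore satisfy
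$$\gamma\Delta W=\gamma\sum_i\varphi(u_i,\infty)\circ G_i+\mathrm{err},\qquad\Delta E_\ell=\gamma\sum_i\psi_\ell(u_i)\circ G_i+\gamma\mu\sum_{u_j\le T}\mathcal N_{\ell j}+\mathrm{err},\tag{B.7}$$
with $\|\mathrm{err}\|_F\le(o_T(1)+Ce^{-cT})\gamma\Omega+Ce^{-d}$.

*The terms $\mathcal N_{\ell j}$.* In Lemma A.2, these enter $v^\top\Delta\Theta_kv$ through $\langle Z_\ell,\mathcal N_{\ell j}\rangle$. Let $f_1,\dots,f_m$ be the columns of $H_\ell'$. Typicality and Lemma B.2 give $|Z_\ell f_n|=o(1)\sqrt{d/m}$, so $|f_n^\top Z_\ell f_n|=o(1)d/m$. Also $\sum_n|f_n^\top Z_\ell f_n|\le\|Z_\ell\|_*\|H_\ell'\|^2\le C$. Hence
$$\Big(\sum_n(f_n^\top Z_\ell f_n)^2\Big)^{1/2}=o(1)\sqrt{d/m}.$$
The same holds for the columns of $B_\ell'$. Cauchy–Schwarz and (B.2) give $|\langle Z_\ell,\mathcal N_{\ell j}\rangle|\le o(1)(\Omega+\xi_j)$. These terms thus contribute $o_T(1)\gamma\Omega$ in total.

Substitute (B.7) in Lemma A.2, and use (A.8) and (B.5). Letting $\delta\to0$ and then $T\to\infty$ proves the lemma. ∎

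### B.5 CONCLUSION

**Part (c).** The stream with $x_t$ deleted is i.i.d. and independent of $x_t$, and hence of $v$. With probability at least $1-e^{-c_\delta d}$, both streams are regular and the deleted one is $v$-typical. Case 2 of Lemma B.3 is then the claim, since $\gamma G_0=\eta^2d\,x_tx_t^\top$ and $\gamma\Omega=\eta^2d^2$.

**Part (b).** In Case 1, $G_j=\eta\sum_n\Delta(x_nx_n^\top)$, summed over block $j$. Every partial sum has Frobenius norm at most $C\mu\xi_j$. The entries of $K_k(\eta n)$ change by at most $C\eta e^{-cu_j}$ per step. By summation by parts, replacing $K_k(u_j)$ by $K_k(\eta n)$ for each sample changes $\sum_jK_k(u_j)\circ G_j$ by at most $C\mu\Omega$.

Put $f=v^\top\mathcal R_kv$, and let $\mathcal G$ be the set of regular, $v$-typical streams. Let $|x-x'|$ be the Euclidean distance between the first $2N$ inputs of two streams. Lemma B.3 and (R3) now give, on $\mathcal G$,
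$$|f(x)-f(x')|\le\beta\,|x-x'|+Ce^{-d},\qquad\beta=o(1)\gamma\sqrt\eta=o(1)\eta^{3/2}d .$$
The function $\tilde f(x)=\inf_{x'\in\mathcal G}\big(f(x')+\beta|x-x'|\big)$ is $\beta$-Lipschitz everywhere, and is within $Ce^{-d}$ of $f$ on $\mathcal G$. By Gaussian concentration, $\tilde f-\mathbb E\tilde f$ has sub-Gaussian norm at most $C\beta$.

By (6), $\mathbb Ef=0$ and $\mathbb Ef^4\le d^C$. Also $\mathbb P(\mathcal G^c)\le e^{-c_\delta d}$. So $\mathcal G^c$ contributes exponentially little to $\mathbb Ef$ and $\mathbb Ef^2$, and $|\mathbb E\tilde f|\le C\beta+e^{-c_\delta d}$. Exponentially small terms are negligible because $\eta\ge d^{-\Lambda}$.

For $\delta$ small in terms of $\varepsilon$, this gives the tail bound and $\mathbb Ef^2\le\varepsilon^2\eta^3d^2$. The entrywise bound follows by polarization, since $\mathcal R_k$ is symmetric. ∎

The same argument, with (B.5) in place of Lemma B.3, gives for each fixed unit vector $v$
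$$\mathbb P\big(|v^\top(\Theta_k-\mathbb E\Theta_k)v|>C\eta^{3/2}d\,(1+\lambda)\big)\le2e^{-\lambda^2}+e^{-c_\delta d}.\tag{B.8}$$

## C PROOFS FOR SECTION 4

**Proof of Corollary 4.1.** By (4) and (A.1), $\kappa_k(s,\tau)\ge2\kappa_0$ for all $s$ and all $\tau\le\Lambda$, where $\kappa_0>0$ is a constant. Choose $\omega$ so that $K_k(\tau)_{ij}\ge\kappa_0$ whenever $|s_i-s_j|\le\omega$ and $\tau\le\Lambda$. Set $\theta=\kappa_0\omega/(16\Lambda)$.

Let $y=\Pi x_t$ and $v=y/|y|$. Except with probability $e^{-cd}$, we have $|y|^2\ge\omega d/(4\Lambda)$, and so
$$v^\top\big(K_k(\eta t)\circ x_tx_t^\top\big)v=\frac1{|y|^2}\sum_{i,j}K_k(\eta t)_{ij}\,y_i^2y_j^2\ge\kappa_0|y|^2\ge4\theta d .$$
Theorem 3.1(c) with $\varepsilon=\theta$ then gives
$$\operatorname{score}(x_t)\ge3\theta-\frac{|v^\top(\Theta_k^{(-t)}-\mathbb E\Theta_k)v|}{\eta^2d^2}.$$
The matrix $\Theta_k^{(-t)}$ has the law of $\Theta_k$ and is independent of $v$. We have $\eta^2d^2=\eta^{3/2}d\sqrt{\eta d^2}$ and $\eta d^2\le d$. By (B.8), the last fraction exceeds $\theta/2$ with probability at most $Ce^{-c\eta d^2}$. The same bound controls the score of a novel input, and the error from replacing $\mathbb E\Theta_k$ by an independent run. ∎

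**Proof of Theorem 4.2.** Give random matrices the inner product $\mathbb E\langle\cdot,\cdot\rangle_F$. The matrices $U_t=x_tx_t^\top-|x_t|^2I/d$ are independent and centered, and hence orthogonal. Each has squared norm $(1-1/d)\,\mathbb E|x_t|^4=(d+2)(d-1)$. Moreover,
$$\mathbb E[x_t^\top\Theta^\circ x_t]=\mathbb E\langle\Theta^\circ,U_t\rangle_F,\qquad\operatorname{Var}(x^\top\Theta^\circ x)=2\,\mathbb E\|\Theta^\circ\|_F^2 .$$
If $\mathcal P$ is the orthogonal projection onto the closed span of the $U_t$, then
$$\operatorname{Cap}(\Theta)=\frac{(d+2)(d-1)}2\cdot\frac{\mathbb E\|\mathcal P\Theta^\circ\|_F^2}{\mathbb E\|\Theta^\circ\|_F^2}.\tag{C.1}$$
This proves the upper bound.

For $A=sI$, rotating all inputs conjugates all weights, so $\mathbb E\Theta_k$ is a multiple of $I$. Every entry of $K_k(\tau)$ equals $\kappa(\tau):=\kappa_k(s,\tau)$. Thus (6) gives
$$\Theta_k^\circ=-\eta^2d\sum_n\kappa(\eta n)U_n+\mathcal R_k^\circ .$$
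Let $I_\kappa=\int_0^\infty\kappa^2$, which is positive and independent of $d$. The first term lies in the span and has squared norm $(1+o(1))\eta^3d^4I_\kappa$. By Theorem 3.1(b), the second has squared norm $o(\eta^3d^4)$. So the ratio in (C.1) tends to one.

For the limit laws, put $\upsilon=\eta^{3/2}d$ and enlarge $\Lambda$ so that $\Lambda>\tau$. The standard deviation on novel inputs is $(1+o(1))\,d\,\upsilon\sqrt{2I_\kappa}$. For a unit vector $v$ independent of the stream, (6) gives
$$v^\top(\Theta_k-\mathbb E\Theta_k)v=-\eta^2d\sum_n\kappa(\eta n)\big((v^\top x_n)^2-1\big)+o_{\mathbb P}(\upsilon).$$
After division by $\upsilon$, this converges to $\mathcal N(0,2I_\kappa)$ by Lyapunov's central limit theorem.

Next, $\operatorname{tr}(\Theta_k-\mathbb E\Theta_k)/d=o_{\mathbb P}(\upsilon)$. Indeed, the sum in (6) contributes standard deviation $O(\upsilon/\sqrt d)$, and the diagonal entries of $\mathcal R_k$ are uniformly $o(\upsilon)$ in $L^2$. Since $|x|^2/d\to1$ in probability, the claim for novel inputs follows.

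For $x_t$, take $v=x_t/|x_t|$ and apply the same central limit theorem to $\Theta_k^{(-t)}$. By Theorem 3.1(c), passing to $\Theta_k$ shifts the quadratic form by
$$-\eta^2d\,\kappa(\eta t)|x_t|^2+o_{\mathbb P}(\eta^2d^2)=-\upsilon\sqrt\nu\,\kappa(\tau)+o_{\mathbb P}(\upsilon).$$
This gives the stated mean. ∎

**Proof of Proposition 4.3.** Convergence follows the argument of Wu et al. (2019). The flow keeps $E_\ell=0$. Hence $W_{L-1}W_{L-1}^\top\succeq\alpha^2I$, and all hidden layers have the same singular values, so $\sigma_{\min}(P_{L-1})\ge\alpha^{L-1}$. The empirical second moment is invertible, so the gradient in $W_L$ alone gives $\|\nabla\hat{\mathcal L}\|_F^2\ge c'\hat{\mathcal L}$ for the empirical loss $\hat{\mathcal L}$, with some $c'>0$. The loss therefore decays exponentially, the path has finite length, and the limit has $M=A$.

At the limit, all $\mathcal A_k$ vanish and $\Theta_1\succeq\alpha^2I$. Since $\chi$ is injective on $[\alpha^2,\infty)$, equation (A.4) gives $\Theta_1=\operatorname{diag}(b_i^2)$, and (A.3) gives $\Theta_k=\Theta_1^k$.

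These Gram matrices and $M=A$ determine the weights up to orthogonal changes of the hidden coordinates. For uniformly distributed $O_\ell$, the law of the initialization is invariant under those changes. By equivariance, so is the law of the limit. It is therefore the unique invariant law on an orbit that does not depend on the inputs. ∎
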